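# Matching a graph to a bipartite Ising network: every collapse followed by quadratic assignment can need nearly exponential data

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph is usually matched to a bipartite network by collapsing the network to a square matrix and solving a quadratic assignment problem. Arroyo, Priebe and Lyzinski proposed profile likelihood instead, and gave numerical examples in which two standard collapses fail. We show that, in their Ising model, no choice of collapse avoids such failures. We construct a family of instances on $n$ vertices, with all edge interactions equal to $-1/4+o(1)$ and vertex effects of size $O(n)$, on which profile likelihood recovers the matching from $O(n^5)$ columns. On the same family, with up to $\exp(n/\mathrm{polylog}\,n)$ columns, exact quadratic assignment against any function of the bipartite network matches a vanishing fraction of the vertices on average. A variant of the family defeats exact recovery with $\exp(n^{1-o(1)})$ columns even when each network is separately transformed into $n^{o(1)}$ matrices. For interactions of order $\theta$, with $\mathrm{polylog}(n)/n\le\theta\le1/4$ and vertex effects at most $\theta n$, the logarithm of the worst-case sample size of the best collapse is $\theta n$ up to polylogarithmic factors.

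## 1 Introduction

The same entities are often observed in two kinds of network. One records their ties to each other. The other records their ties to a second class of objects, such as the products they buy or the papers they cite. If the vertex labels are not shared, the two networks must be aligned before they can be analyzed together. Most graph matching methods compare two square matrices, so the bipartite network is typically first replaced by co-occurrence counts, correlations or an estimated dependence graph.

Arroyo, Priebe and Lyzinski (2020) gave this problem a statistical model. The columns of the bipartite network are independent draws from a Markov random field whose graph is a relabeled copy of the unipartite one. They proved that profile maximum likelihood is consistent. They also proved that, in the Ising submodel with one common interaction and no vertex effects, maximum likelihood amounts to matching against the one-mode projection or its negative. Outside that submodel, they showed numerically that the projection and the correlation matrix can give the wrong alignment. This leaves open whether some better collapse is always about as good as the likelihood.

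There are reasons to expect one. The one-mode projection is a sufficient statistic for the Ising model, and any consistent estimator of the dependence graph gives a consistent collapse. In the related Gaussian problem of covariance alignment, quadratic assignment between separately computed matrices is minimax optimal (Han, Rigollet and Stepaniants, 2023).

We show that no such collapse exists. On a family of Ising models with bounded, nearly equal interactions and nonzero vertex effects, profile likelihood succeeds with polynomially many columns. Every collapse followed by exact quadratic assignment mismatches almost all vertices until the number of columns is nearly exponential. The collapse may be designed for the family and may use unlimited computation. For exact recovery, the obstruction survives arbitrary separate preprocessing of both networks into $n^{o(1)}$ layers.

The closest earlier lower bounds concern learning the graph of an Ising model. Santhanam and Wainwright (2012) showed that strong neighborhoods can mask edges and force exponential sample sizes; see also Shanmugam et al. (2014) and Gangrade, Nazer and Saligrama (2020). Bento and Montanari (2009) proved failures of particular learning algorithms. These results do not settle the matching question. A useful collapse need not estimate the graph, and a pair of indistinguishable isomorphic graphs defeats the likelihood too. An example must hide the graph from the data, leave the matching identifiable from the two networks together, and defeat every real-valued score matrix.

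Our construction combines the masking phenomenon with three classical ideas. We store patterns as ground states of a quadratic energy, as in Hopfield (1982). We hide bits behind randomly addressed entries of a large table, as in Maurer (1992) and in the index problem of one-way communication (Kremer, Nisan and Ron, 1999). We control real-valued scores by counting sign patterns, as in Alon, Frankl and Rödl (1985). Communication arguments have also been used to limit graph neural networks (Loukas, 2020).

## 2 Graph matching problem formulation

Let $A$ be the adjacency matrix of a simple graph on $[n]$, let $\Pi_n$ be the set of permutation matrices, and put $W=(P^*)^\top AP^*$ for an unknown $P^*\in\Pi_n$. The $m$ columns of $B\in\{0,1\}^{n\times m}$ are independent with law

$$
f(x)\propto\exp\Big(\sum_u\beta_ux_u+\sum_{u<v}\Theta_{uv}x_ux_v\Big),\qquad x\in\{0,1\}^n,
$$

where $\Theta$ is symmetric and $\Theta_{uv}=0$ whenever $W_{uv}=0$. We call such an $f$ an *Ising law on $W$*, and we call $(A,P^*,\Theta,\beta)$ an *instance*. Only $A$ and $B$ are observed.

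We write $\mathcal C(n,\theta)$ for the class of instances in which $A$ has no non-identity automorphism, $\theta/2\le|\Theta_{uv}|\le2\theta$ on every edge, and $|\beta_u|\le\theta n$ for every $u$.

The estimator of Arroyo et al. maximizes, over $P\in\Pi_n$, the profile likelihood

$$
\sup\Big\{\prod_{k=1}^m\nu(B_k):\ \nu\text{ is an Ising law on }P^\top AP\Big\}. \tag{1}
$$

It uses no knowledge of the signs or sizes of the parameters.

We identify $P$ with the permutation $\pi$ for which $(P^\top XP)_{uv}=X_{\pi(u)\pi(v)}$ for all matrices $X$. An estimate $\hat\pi$ matches $u$ *correctly* if $\hat\pi(u)=\pi^*(u)$.

### 2.1 Collapsing methods

**Definition 1.** A *collapsing method* consists of an arbitrary map $B\mapsto\Phi(B)\in\mathbb R^{n\times n}$. It returns a uniformly random element of

$$
\operatorname*{argmin}_{P\in\Pi_n}\|A-P\Phi(B)P^\top\|_F^2 .
$$

An *$L$-layer method* consists of arbitrary maps $A\mapsto F_l(A)$ and $B\mapsto\Phi_l(B)$ into $\mathbb R^{n\times n}$, for $l\in[L]$. It returns a uniformly random element of

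$$
\operatorname*{argmin}_{P\in\Pi_n}\sum_{l=1}^L\|F_l(A)-P\Phi_l(B)P^\top\|_F^2 .
$$

Expanding the square shows that an $L$-layer method maximizes

$$
\operatorname{score}(\pi)=\sum_{l}\sum_{u,v}F_l(A)_{\pi(u)\pi(v)}\,\Phi_l(B)_{uv}. \tag{2}
$$

The first class contains one-mode projections, correlations, the graphical lasso and neighborhood regression, with any tuning based on $B$. The second also allows Laplacians, graph distances and diffusion kernels of $A$. Through diagonal matrices, it contains linear assignment between separately computed $L$-dimensional vertex embeddings, as used by Azizian and Lelarge (2021).

Some restriction on the second stage is unavoidable, since (1) can be computed from $A$ and $BB^\top$. Ties are broken at random for the same reason: otherwise a method could take $\Phi=0$ and break the ties using (1).

## 3 The cost of collapsing

The following theorem is our main result. The instances are described in Section 4, and the proof is in the Appendix.

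**Theorem 1.** *Let $L=n^{o(1)}$ be a sequence of positive integers, put $\Lambda=(L\log n)^{90}$, and let $\Lambda/n\le\theta\le1/4$. For all large $n$ there is a distribution $\mathcal D$ on finitely many instances of $\mathcal C(n,\theta)$, each satisfying $|\Theta_{uv}+\theta|\le\theta/\log n$ on every edge, with the following properties.*

1. *For every instance in the support of $\mathcal D$ and every $m\ge n^5/\theta^2$, the unique maximizer of (1) is $P^*$ with probability at least $1-e^{-n}$.*

2. *If the instance is drawn from $\mathcal D$ and $m\le\exp(\theta n/\Lambda)$, every collapsing method satisfies*
$$
\mathbb E\,|\{u:\hat\pi(u)=\pi^*(u)\}|\le\varepsilon_n n .
$$

3. *Under the same conditions, every $L$-layer method satisfies $\mathbb P(\hat\pi=\pi^*)\le\varepsilon_n$.*

*Here $\varepsilon_n\to0$, and $\varepsilon_n$ depends neither on the method nor on $m$.*

For $L=1$ and $\theta=1/4$, the likelihood matches every vertex from $16n^5$ columns, whereas every collapse matches $o(n)$ vertices on average from $\exp(n/(4\log^{90}n))$ columns. The distribution $\mathcal D$ is fixed before the method is chosen. The bounds therefore also hold for randomized maps, by conditioning on their randomness.

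Theorem 1 limits how far the equivalence between likelihood and collapsing in Arroyo et al. (2020, Theorem 2) can be extended. Once vertex effects are allowed and the interactions may differ by a factor $1+o(1)$, no collapse is always within a polynomial of the likelihood's sample size.

Those authors also suggested, by comparing the sizes of the search spaces, that learning the graph is harder than matching it. Our family exhibits a nearly exponential gap between the two tasks, since an exact estimate of $W$ from $B$ would be a successful collapse.

### 3.1 Matching via structure learning

The exponent in Theorem 1 is nearly the largest possible. This follows from a theorem of Klivans and Meka (2017).

**Proposition 2.** *There is an absolute constant $C$ such that, for large $n$, $1/n\le\theta\le1/4$ and $m\ge(ne^{\theta n})^C$, some collapsing method recovers $P^*$ with probability at least $1-1/n$ on every instance of $\mathcal C(n,\theta)$.*

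Let $m_{\rm col}$ be the least $m$ for which some collapsing method recovers $P^*$ with probability at least $1/2$ throughout $\mathcal C(n,\theta)$. For large $n$ and $\log^{90}n/n\le\theta\le1/4$, the two results give

$$
\frac{\theta n}{\log^{90}n}\ \le\ \log m_{\rm col}\ \le\ 2C\,\theta n .
$$

In particular, collapsing needs only polynomially many columns when $1\le\theta n=O(\log n)$, and superpolynomially many in the worst case once $\theta n\ge\log^{92}n$.

Gaussian columns behave differently. Misra, Vuffray and Lokhov (2020) recover a Gaussian graph of maximum degree $\Delta$ from $O(\Delta\kappa^{-2}\log n)$ samples, where $\kappa$ is the smallest absolute partial correlation on an edge. Collapsing then has polynomial cost whenever $1/\kappa$ is polynomial in $n$.

## 4 A family on which every collapse fails

The mechanism is the ambiguity of dummy coding. If exactly one of $x_1,x_2,x_3$ equals one in almost every column, then depending on $x_1$ looks the same as depending on $1-x_2-x_3$. The two descriptions give different neighborhoods. The graph $A$ shows which is in use, but a collapse must be chosen without seeing $A$.

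We give most vertices many equivalent neighborhoods. Each neighborhood names a few entries of a large table and records the identity of the vertex, masked by those entries. The table can be read from $B$. However, it has too many entries to be conveyed by the few rows of scores that decide the assignment of a few vertices.

Throughout, $n$ is large and

$$
d=\lceil\log_2n\rceil,\qquad b=Ld^7,\qquad N=\lfloor n/d^3\rfloor,\qquad q=2b(d+2).
$$

Thus $q=n^{o(1)}$ and $q^{11}\le\Lambda\le\theta n$. The *table* is a binary array $T=(T_{iat})$ indexed by $[d]\times[N]\times[b]$.

### 4.1 The core

The set $\mathcal S$ of $q$ *states* is the union of the blocks

$$
C_i=\{i\}\times[b]\times\{0,1\},\qquad i=0,\dots,d+1 .
$$

Fix a reference state $o\in C_{d+1}$. Let $r\ge0$ be the least integer with $\binom q{r+1}>n/d^2$. Then $2\le r<d$ and $n/(qd^2)\le\binom qr\le n/d^2$.

Each vertex $v$ of the *core* $V_0$ carries a set $S_v\subset\mathcal S$. There is one vertex for each of the following sets:

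- every $r$-element subset of $\mathcal S$;
- every singleton $\{c\}$;
- the set $D_c=\{c\}\cup(\mathcal S\setminus C_i)$, for every block $C_i$ and every $c\in C_i$;
- three sets $R_{ia},R'_{ia},R''_{ia}$, for every $(i,a)\in[d]\times[N]$.

Here $R_{ia}=\{(i,t,1-T_{iat}):t\in[b]\}$, the $R'_{ia}$ are fixed distinct $b$-element subsets of $C_0$, and $R''_{ia}=\mathcal S\setminus(R_{ia}\cup R'_{ia})$. Vertices of the last kind are indexed by $(i,a)$ and their position in the triple, so the vertex set does not depend on $T$. We often refer to a core vertex by its set. The core has $M=\binom qr+2q+3dN\le5n/d^2$ vertices.

The *pattern* of a state $c$ is the vector $\xi^c\in\{0,1\}^{V_0}$ with $\xi^c_v=\mathbf 1\{c\in S_v\}$. All patterns have the same number $w$ of ones. Indeed, each of the first three families covers all states equally often, and each triple partitions $\mathcal S$.

The sets have sizes $1$, $r$, $b$, $q-2b$ and $q-2b+1$. Hence they are nonempty and proper, and no two are complementary. Call $T$ *good* if the $R_{ia}$ are distinct, in which case all the $S_v$ are distinct. A uniform table is good with probability at least $1-n^22^{-b}=1-o(1)$.

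### 4.2 The graph

Enumerate the core as $v_1,\dots,v_M$. The remaining vertices are called *outer*. They consist of $M$ *anchors* $\alpha_1,\dots,\alpha_M$, $M$ *pads* $p_1,\dots,p_M$, and $K=n-3M$ *targets*. Give the targets fixed distinct labels $h_j\in\{0,1\}^d$, and fix an identification of the whole vertex set with $[n]$.

A *tag* is an element $y=(a_i,t_i,e_i)_{i\in[d]}$ of $\mathcal Y=([N]\times[b]\times\{0,1\})^d$. Write $c_i=(i,t_i,e_i)$. The set $\Gamma(y)\subset V_0$ consists, for every $i\in[d]$, of the vertices

$$
D_{c_i},\quad \{c\}\ \ (c\in C_i\setminus\{c_i\}),\qquad\text{and}\qquad R_{ia_i},\ R'_{ia_i},\ R''_{ia_i}.
$$

As a set of vertices, $\Gamma(y)$ does not depend on $T$. Its sets form $2d$ partitions of $\mathcal S$, so

$$
\sum_{v\in\Gamma(y)}\xi^c_v=2d\qquad\text{for every state }c. \tag{3}
$$

Each target $j$ receives $d$ *addresses* $(a_{ji},t_{ji})\in[N]\times[b]$. Its tag $y_j$ consists of these addresses and the bits

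$$
e_{ji}=h_{ji}+T_{i,a_{ji},t_{ji}}\pmod 2 .
$$

Writing $c_{ji}=(i,t_{ji},e_{ji})$, we have

$$
c_{ji}\in R_{ia_{ji}}\iff h_{ji}=1. \tag{4}
$$

The graph $W$ has exactly the following edges. The core, the anchors and the pads each form a clique. The anchor $\alpha_i$ is joined to $v_i$, to $p_1,\dots,p_i$, and to every target. The target $j$ is joined to $\Gamma(y_j)$. The anchors and pads serve only to make the core identifiable without seeds.

### 4.3 The Ising law

Define the affine functions

$$
\psi_c(x)=\binom{q-2}{r-1}^{-1}\Bigg(\sum_{S\ni c,\ |S|=r}x_S-\binom{q-2}{r-2}\Bigg),\qquad \psi_S=\sum_{c\in S}\psi_c .
$$

By Pascal's rule, $\psi_c(\xi^{c'})=\mathbf 1\{c=c'\}$. Hence the quadratic function

$$
Q(x)=(1-\psi_{\mathcal S}(x))^2+\sum_{v\in V_0}(x_v-\psi_{S_v}(x))^2
$$

vanishes on every pattern.

Each outer vertex $u$ has a field $\phi_u$, which is an affine function of the core variables. For pads it is zero, and for anchors it is $\phi_{\alpha_i}(x)=-\theta x_{v_i}$. For a target $j$,

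$$
\phi_j(x)=\theta\Big(2d-\sum_{v\in\Gamma(y_j)}x_v\Big)+\frac\theta d\sum_{i=1}^d\Big(x_{R_{ia_{ji}}}+\sum_{c\in C_i\setminus\{c_{ji}\}}\big(h_{ji}-\mathbf 1\{c\in R_{ia_{ji}}\}\big)x_{\{c\}}\Big).
$$

By (3) and (4),

$$
\phi_j(\xi^c)=\begin{cases}\theta h_{ji}/d,& c\in C_i,\ i\in[d],\\ 0,& c\in C_0\cup C_{d+1}.\end{cases} \tag{5}
$$

Thus the neighbors of $j$ depend on its addresses, but its field on the patterns does not.

Finally, put $\lambda=\theta n/q^7$ and let $f(x)\propto e^{\mathcal E(x)}$, where

$$
\mathcal E(x)=-\frac\theta2\Big(\sum_{v\in V_0}x_v-w\Big)^2-\lambda Q(x)+\sum_{u\text{ outer}}x_u(\phi_u(x)-\log n)-\theta\sum_{\substack{u<u'\\ u,u'\text{ outer}}}W_{uu'}x_ux_{u'} . \tag{6}
$$

Under $\mathcal D$, the table is uniform among good tables, and the addresses and $P^*$ are uniform. All these choices are independent, and $A=P^*W(P^*)^\top$.

## 5 Conclusion

In the Ising model, fixing the scores before seeing the other network can turn a problem with polynomial sample size into one with nearly exponential sample size. This holds for every collapse, and the exponent is sharp up to polylogarithmic factors. The lower bounds also hold if the assignment is constrained to match every non-target vertex correctly, because their proofs compare only assignments that differ on targets.

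The result is asymptotic and worst-case, and we have not optimized the powers of $\log n$. It concerns vertex errors of exact optimizers, and says nothing about edge errors or the output of a particular approximate solver. Our graphs have large degrees and our models use vertex effects. Whether a comparable separation holds with $\beta=0$ remains open.

## References

Alon, N., Frankl, P. and Rödl, V. (1985). Geometrical realization of set systems and probabilistic communication complexity. *FOCS*.

Arroyo, J., Priebe, C. E. and Lyzinski, V. (2020). Graph matching between bipartite and unipartite networks: to collapse, or not to collapse, that is the question. arXiv:2002.01648.

Azizian, W. and Lelarge, M. (2021). Expressive power of invariant and equivariant graph neural networks. *ICLR*. arXiv:2006.15646.

Bento, J. and Montanari, A. (2009). Which graphical models are difficult to learn? arXiv:0910.5761.

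Gangrade, A., Nazer, B. and Saligrama, V. (2020). Limits on testing structural changes in Ising models. arXiv:2011.03678.

Han, Y., Rigollet, P. and Stepaniants, G. (2023). Covariance alignment: from maximum likelihood estimation to Gromov–Wasserstein. arXiv:2311.13595.

Hopfield, J. J. (1982). Neural networks and physical systems with emergent collective computational abilities. *PNAS*, 79.

Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. *FOCS*.

Kremer, I., Nisan, N. and Ron, D. (1999). On randomized one-round communication complexity. *Computational Complexity*, 8.

Loukas, A. (2020). How hard is to distinguish graphs with graph neural networks? arXiv:2005.06649.

Maurer, U. (1992). Conditionally-perfect secrecy and a provably-secure randomized cipher. *Journal of Cryptology*, 5.

McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*.

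Misra, S., Vuffray, M. and Lokhov, A. Y. (2020). Information theoretic optimal learning of Gaussian graphical models. *COLT*. arXiv:1703.04886.

Santhanam, N. and Wainwright, M. J. (2012). Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Transactions on Information Theory*, 58. arXiv:0905.2639.

Shanmugam, K., Tandon, R., Dimakis, A. G. and Ravikumar, P. (2014). On the information theoretic limits of learning Ising models. arXiv:1411.1434.

## Appendix

We begin with two facts about the law (6). Both hold for every table, good or not, and every choice of addresses.

**Lemma 3.** *The law $f$ is an Ising law on $W$, with $|\Theta_{uv}+\theta|\le\theta/d$ on every edge and $|\beta_u|\le\theta n$ for every $u$.*

*Proof.* For pairs containing an outer vertex, the claim can be read from (6) and the definition of the fields. Outer vertices have $|\beta_u|\le2\theta d+\log n\le\theta n$.

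For the core, note that

$$
\binom{q-2}{r-1}=\binom qr\frac{r(q-r)}{q(q-1)}\ge\frac n{q^2d^2}.
$$

A variable occurs in at most $r$ of the $\psi_c$. So every coefficient of every $\psi_S$ lies in $[0,\eta]$, where $\eta=q^3/n$. The constant term of $\psi_S$ has absolute value $|S|(r-1)/(q-r)\le q$.

The function $Q$ is a sum of at most $n$ squared affine forms. A given variable has a coefficient of absolute value at most $1$ in one form and at most $\eta$ in the others. After substituting $x_v^2=x_v$, the coefficient of $x_ux_v$ in $Q$ is therefore at most $4\eta+2n\eta^2\le6q^6/n$ in absolute value. That of $x_v$ is at most $1+2q+n(\eta^2+2\eta q)\le3q^4$. Hence, on the core,

$$
|\Theta_{uv}+\theta|\le6\theta/q\le\theta/d,\qquad|\beta_v|\le\theta M+3\theta n/q^3\le\theta n. \qquad\square
$$

Write $(c,U)$ for the configuration whose core is $\xi^c$ and whose outer variables equal one exactly on the set $U$. Let $\mu_T$ be $f$ conditioned on the core being a pattern.

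**Lemma 4.** *The law $\mu_T$ does not depend on the addresses, and $\mathrm{TV}(f,\mu_T)\le\exp(-\theta n/(4q^9))$. Moreover, $f(c,U)\ge1/(10qn^2)$ whenever $|U|\le2$.*

*Proof.* If $E(U)$ is the number of edges inside $U$, then

$$
e^{\mathcal E(c,U)}=n^{-|U|}\exp\Big(\sum_{u\in U}\phi_u(\xi^c)-\theta E(U)\Big). \tag{7}
$$

By (5), this does not involve the addresses.

Suppose that a binary core vector $x$ has $Q(x)<(q+1)^{-2}$. Every form in $Q$ then has absolute value below $1/(q+1)$. The forms belonging to singletons are $x_{\{c\}}-\psi_c(x)$, so the triangle inequality gives

$$
\Big|1-\sum_{c\in\mathcal S}x_{\{c\}}\Big|<1,\qquad\Big|x_v-\sum_{c\in S_v}x_{\{c\}}\Big|<1\quad(v\in V_0).
$$

These quantities are integers, so they vanish and $x$ is a pattern. Thus $Q\ge(q+1)^{-2}$ off the patterns.

The vector $(\psi_c(x))_c$ takes at most $(n+1)^q$ values. Given its value, one of the two choices for each $x_v$ is at distance at least $1/2$ from $\psi_{S_v}$. Since $\lambda\ge q^4$,

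$$
\sum_{x\in\{0,1\}^{V_0}}e^{-\lambda Q(x)/2}\le(n+1)^q(1+e^{-\lambda/8})^M\le2(n+1)^q .
$$

The fields have nonpositive coefficients, so $\phi_u\le2\theta d$ on all binary vectors. Summing over the outer variables therefore contributes a factor of at most $(1+e^{2\theta d}/n)^n\le\exp(e^{2\theta d})$. The normalizing constant of $f$ is at least $1$ by (7). Splitting $\lambda Q$ into two halves, we obtain

$$
\mathrm{TV}(f,\mu_T)=f(\text{the core is not a pattern})\le2(n+1)^q\exp\Big(e^{2\theta d}-\frac{\theta n}{3q^9}\Big).
$$

Now $\theta n/q^9\ge q^2$, while $q\log(n+1)=o(q^2)$. If $\theta\le1/d$, then $e^{2\theta d}\le e^2$. Otherwise $e^{2\theta d}\le e^{d/2}\le2n^{3/4}$ and $\theta n/q^9=n^{1-o(1)}$. In both cases the stated bound follows.

On patterns, $|\phi_u|\le1/4$. So the weights (7) sum to at most $q\exp(e^{1/4})$, and each weight with $|U|\le2$ is at least $n^{-2}e^{-3/4}$. This gives $\mu_T(c,U)\ge1/(8qn^2)$, and $f(c,U)=(1-o(1))\mu_T(c,U)$. $\square$

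### A. Proof of Theorem 1, part 1

In this section $T$ is good. A core vertex *separates* two states if its set contains exactly one of them.

**Lemma 5.** *Let $\tau$ be a permutation of $[n]$, and put $W'_{uv}=W_{\tau(u)\tau(v)}$. Suppose that*

(a) *every edge of $W$ between outer vertices is an edge of $W'$;*

(b) *whenever $u$ is outer and $\phi_u(\xi^c)\ne\phi_u(\xi^{c'})$, some core neighbor of $u$ in $W'$ separates $c$ and $c'$.*

*Then $\tau$ is the identity.*

*Proof.* In $W$, the anchor $\alpha_i$ has degree $K+M+i$, and every non-anchor has degree at most $K+M$. In $W'$, the vertex $\alpha_i$ keeps its outer neighbors by (a), and it has a core neighbor by (b). Hence $\tau(\alpha_i)\in\{\alpha_i,\dots,\alpha_M\}$. By downward induction, $\tau$ fixes every anchor.

Counting degrees now shows that, in $W'$, the vertex $\alpha_i$ has no new outer neighbor and exactly one core neighbor $v$. By (b), $v$ separates every state in $S_{v_i}$ from every state outside it. So $S_v$ is $S_{v_i}$ or its complement, which forces $v=v_i$. Each anchor thus has the same neighbors in $W$ and $W'$. Equivalently, $u$ and $\tau(u)$ have the same anchor neighbors in $W$, for every $u$.

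The only non-anchor whose anchor neighbors are exactly $\alpha_2,\dots,\alpha_M$ is $p_2$, so $p_2$ is fixed. By (a), every other pad is sent to a non-anchor neighbor of $p_2$, that is, to a pad. Pads have distinct anchor neighborhoods, so all are fixed. Among the remaining vertices, $v_i$ has the single anchor neighbor $\alpha_i$, while targets are adjacent to all anchors. Therefore $\tau$ fixes the core pointwise and permutes the targets.

Let $j$ be a target and put $j'=\tau(j)$. The core neighborhood of $j$ in $W'$ is $\Gamma(y_{j'})$. Suppose that $h_{j'i}=0$, and put $c=c_{j'i}$. By (4), $c\notin R_{ia_{j'i}}$. Hence both $c$ and $o$ lie in every set of type $D$ or $R''$ in $\Gamma(y_{j'})$, and in none of its other sets. By (b), $\phi_j(\xi^c)=\phi_j(\xi^o)$, so $h_{ji}=0$ by (5).

Thus $h_j\le h_{\tau(j)}$ coordinatewise for every target. The two sides have the same sum over $j$, so equality holds throughout. The labels are distinct, so $\tau(j)=j$. $\square$

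The graph $W'=W$ satisfies (a) and (b), so $W$ has no non-identity automorphism. Together with Lemma 3, this shows that the instances belong to $\mathcal C(n,\theta)$ and satisfy the bound on $\Theta$ stated in the theorem.

**Lemma 6.** *If $P\ne P^*$ and $\nu$ is any Ising law on $P^\top AP$, then*

$$
\sum_x\sqrt{f(x)\nu(x)}\le1-\delta,\qquad\delta=\frac{\theta^2}{q^2n^2}.
$$

*Proof.* Let $\Theta'$ be the interaction matrix of $\nu$. For distinct outer vertices $u,u'$ and states $c,c'$,

$$
\log\frac{\nu(c,\{u,u'\})\,\nu(c,\emptyset)}{\nu(c,\{u\})\,\nu(c,\{u'\})}=\Theta'_{uu'},\qquad
\log\frac{\nu(c,\{u\})\,\nu(c',\emptyset)}{\nu(c,\emptyset)\,\nu(c',\{u\})}=\sum_{v\in V_0}\Theta'_{uv}(\xi^c_v-\xi^{c'}_v).
$$

For $f$, the same two log ratios equal $-\theta W_{uu'}$ and $\phi_u(\xi^c)-\phi_u(\xi^{c'})$. Each is either zero or at least $\epsilon=\theta/d$ in absolute value.

Suppose that $|\log(\nu/f)|\le\epsilon/5$ at every $(c,U)$ with $|U|\le2$. Then each of these log ratios that is nonzero for $f$ is nonzero for $\nu$. So $P^\top AP$ satisfies (a) and (b) with $\tau=(\pi^*)^{-1}\pi\neq\mathrm{id}$, contradicting Lemma 5.

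Hence $|\log(\nu/f)|>\epsilon/5$ at one such configuration. There, by Lemma 4,

$$
(\sqrt\nu-\sqrt f)^2\ge f\,(1-e^{-\epsilon/10})^2\ge\frac{\epsilon^2}{4000\,qn^2}\ge2\delta .
$$

Since $\sum\sqrt{f\nu}=1-\frac12\sum(\sqrt\nu-\sqrt f)^2$, the lemma follows. $\square$

*Proof of Theorem 1, part 1.* We use the method of types. Let $\mathcal N$ be the set of all laws covered by Lemma 6, and write $\nu^m(B)$ for the likelihood. If $P^*$ is not the unique maximizer of (1), then

$$
\sup_{\nu\in\mathcal N}\nu^m(B)\ge f^m(B). \tag{8}
$$

Every Ising likelihood depends on the binary matrix $B$ only through $BB^\top$, which takes at most $(m+1)^{n^2}$ values. For each value $X$ at which (8) holds, choose $\nu_X\in\mathcal N$ with $\nu_X^m\ge f^m/4$ on $\{BB^\top=X\}$. Then

$$
\mathbb P(BB^\top=X)\le2\sum_B\sqrt{f^m(B)\nu_X^m(B)}\le2e^{-m\delta}.
$$

The function $m/\log(m+1)$ is increasing, and $n^5/\theta^2\le n^7$. So $m\ge n^5/\theta^2$ implies

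$$
\frac{m\delta}{\log(m+1)}\ge\frac{n^3}{8q^2\log n}\ge2n^2 .
$$

The probability of (8) is thus at most $2(m+1)^{n^2}e^{-m\delta}\le2e^{-m\delta/2}\le e^{-n}$. $\square$

### B. Proof of Theorem 1, part 2

For both lower bounds we pass to an *ideal experiment*. In it, $T$ is uniform over all tables, the addresses and $P^*$ are as before, and the columns of $B$ are drawn from $\mu_T$. By Lemma 4, when $m\le\exp(\theta n/\Lambda)$ this changes the joint law of all variables in total variation by at most

$$
n^22^{-b}+m\exp\Big(-\frac{\theta n}{4q^9}\Big)\le n^22^{-b}+e^{-q^2/5}=o(1).
$$

In the ideal experiment, the addresses are independent of $(T,B)$.

Fix an integer $k$. The error terms below may depend on $k$, but not on the method, on $m$, or on the choice of a set $J$ of $k$ targets. Note that $\log|\mathcal Y|=O(d^2)$.

**Lemma 7.** *Let $\Xi$ be a random variable taking at most $\exp(O_k(nLd^2))$ values, such that $(T,\Xi)$ is independent of the addresses of the targets in $J$. Let $y^\circ$ be uniform on $\mathcal Y^J$ and independent of $\Xi$. Then the laws of $(\Xi,y_J)$ and $(\Xi,y^\circ)$ are within $O_k(d^{-1/2})$ in total variation.*

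*Proof.* Write $H$ for entropy. The Kullback–Leibler divergence of the first law from the second is $kd\log(2Nb)-H(y_J\mid\Xi)$.

Reveal the $kd$ triples of $y_J$ one at a time. Let $(a,t,e)$ be the current triple, in coordinate $i$, and let $\Xi'$ consist of $\Xi$ and the earlier triples. The address $(a,t)$ is uniform and independent of $(T,\Xi')$, and $e$ is $T_{iat}$ plus a fixed bit. Therefore

$$
H(a,t,e\mid\Xi')=\log(Nb)+\frac1{Nb}\sum_{a',t'}H(T_{ia't'}\mid\Xi')\ge\log(2Nb)-\frac{H(\Xi')}{Nb}.
$$

The inequality holds because the sum is at least the joint conditional entropy of these $Nb$ independent fair bits, which is at least $Nb\log2-H(\Xi')$.

We have $H(\Xi')=O_k(nLd^2)$ and $Nb\ge nLd^4/2$. By the chain rule, the divergence is $O_k(1/d)$. Pinsker's inequality completes the proof. $\square$

We also need a standard count, which places no limit on the precision of the scores.

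**Lemma 8.** *A list of $s$ linear forms on $\mathbb R^D$ has at most $(2s+1)^D$ sign patterns in $\{-,0,+\}^s$.*

*Proof.* Let $g(s,D)$ be the maximum number of patterns, so that $g(0,D)=g(s,0)=1$. We may assume that the last form is nonzero. The points realizing a given pattern of the first $s-1$ forms make up a convex set. That pattern has at most three extensions, and it has more than one only if the set meets the kernel of the last form. Hence $g(s,D)\le g(s-1,D)+2g(s-1,D-1)$, and the bound follows by induction. $\square$

*Proof of Theorem 1, part 2.* Since $A$ is symmetric, we may assume that $\Phi=\Phi(B)$ is symmetric. In terms of $\tau=\pi^{-1}\pi^*$, the score is

$$
\sum_{u,v}W_{uv}\Phi_{\tau(u)\tau(v)}. \tag{9}
$$

The method selects a uniform maximizer $\hat\tau$, whose fixed points are the correctly matched vertices. Let $Z$ be the number of targets that it fixes.

*Step 1: a local assignment problem.* Let $\mathfrak S_J$ be the group of permutations of $J$, extended by the identity elsewhere. For $G\in\mathbb R^{J\times V_0}$ and $z\in\mathcal Y^J$, let $O_G(z)$ be the set of $\rho\in\mathfrak S_J$ that maximize

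$$
\sum_{j\in J}\sum_{v\in\Gamma(z_j)}G_{\rho(j)v}, \tag{10}
$$

and put $\omega_G(z)=\mathbf 1\{\mathrm{id}\in O_G(z)\}/|O_G(z)|$. Permuting the coordinates of $z$ translates $O_G(z)$ in $\mathfrak S_J$. So the values of $\omega_G$ at the $k!$ rearrangements of $z$ sum to one, and $\mathbb E\,\omega_G(y^\circ)=1/k!$.

The whole function $\omega_G$ is determined by the signs of at most $(k!)^2|\mathcal Y|^k$ linear forms in the $kM$ entries of $G$. By Lemma 8, there are at most $\exp(O_k(nd^2))$ such functions. Define

$$
\bar\omega_J(T)=\max_G\mathbb E[\omega_G(y_J)\mid T].
$$

Apply Lemma 7 with $\Xi$ equal to a maximizing function, chosen as a function of $T$. This gives

$$
\mathbb E\,\bar\omega_J(T)\le1/k!+o(1). \tag{11}
$$

*Step 2: reduction to the local problem.* The method may misplace the core, so we consider every injection $\kappa:V_0\to[n]$. Define $G(\kappa,J)_{jv}=\Phi_{j\kappa(v)}$ and

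$$
U_\kappa=\binom Kk^{-1}\sum_{|J|=k}\omega_{G(\kappa,J)}(y_J).
$$

Let $\mathcal M_\kappa$ be the set of maximizers of (9) that agree with $\kappa$ on $V_0$. Suppose that $\tau\in\mathcal M_\kappa$ fixes $J$ pointwise. The targets are mutually non-adjacent and have the same neighbors outside the core. Hence, as $\rho$ ranges over $\mathfrak S_J$, the score of $\tau\rho$ is a constant plus twice (10), with $G=G(\kappa,J)$ and $z=y_J$.

It follows that $\mathrm{id}\in O_G(y_J)$, and that $\tau\rho\in\mathcal M_\kappa$ for every $\rho\in O_G(y_J)$. Distinct pairs $(\tau,\rho)$ of this kind give distinct products. So the fraction of $\mathcal M_\kappa$ that fixes $J$ pointwise is at most $\omega_{G(\kappa,J)}(y_J)$.

Given the instance, the data and its restriction $\kappa$ to the core, $\hat\tau$ is uniform on $\mathcal M_\kappa$. Averaging over $J$ yields

$$
\mathbb E\binom Zk\Big/\binom Kk\le\mathbb E\max_\kappa U_\kappa. \tag{12}
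$$

*Step 3: uniformity over placements of the core.* Condition on $(T,B)$. The arrays $G(\kappa,J)$ are then fixed, and the tags are independent with the same laws as given $T$ alone. Thus $\mathbb E[U_\kappa\mid T,B]$ is at most the average of $\bar\omega_J(T)$ over $J$.

Changing one tag changes $U_\kappa$ by at most $k/K$. By the bounded differences inequality (McDiarmid, 1989), the centered variable $U_\kappa-\mathbb E[U_\kappa\mid T,B]$ is conditionally sub-Gaussian with variance proxy $k^2/(4K)$. There are at most $n^M$ injections. The maximal inequality for sub-Gaussian variables and (11) give

$$
\mathbb E\max_\kappa U_\kappa\le\frac1{k!}+o(1)+k\sqrt{\frac{M\log n}{2K}}=\frac1{k!}+o(1),
$$

because $M\le5n/d^2$ and $K\sim n$.

Comparing sampling with and without replacement shows that $(Z/K)^k\le\binom Zk/\binom Kk+k^2/K$. By (12) and Jensen's inequality,

$$
\mathbb EZ/K\le(k!)^{-1/k}+o(1).
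$$

There are only $3M=o(n)$ non-targets. The estimate is uniform over methods and holds for every fixed $k$. Since $(k!)^{-1/k}\to0$, part 2 follows. $\square$

### C. Proof of Theorem 1, part 3

We work in the ideal experiment and fix one set $J$ of $k$ targets. Generate the true permutation as $\pi^*=\pi_0\sigma$, where $\pi_0$ is a uniform permutation of $[n]$ and $\sigma$ is uniform on $\mathfrak S_J$. These are independent of each other and of the table, the addresses and $B$.

Define $z^*\in\mathcal Y^J$ by $z^*_{\sigma(j)}=y_j$. For any $z\in\mathcal Y^J$, let $A(z)$ be the graph of Section 4.2 with tags $z$ on $J$ and the actual tags on the other targets, in which each vertex $u$ is renamed $\pi_0(u)$. Then $A=A(z^*)$. The map $z\mapsto A(z)$ is determined by $\pi_0$ and the tags outside $J$.

Let $O(z)$ be the set of $\rho\in\mathfrak S_J$ that maximize the score (2) of $\pi_0\rho$ on the inputs $A(z)$ and $B$. If $\pi^*$ is a global maximizer, then $\sigma\in O(z^*)$, and $\pi_0\rho$ is a global maximizer for every $\rho\in O(z^*)$. Therefore

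$$
\mathbb P(\hat\pi=\pi^*)\le\mathbb E\,\frac{\mathbf 1\{\sigma\in O(z^*)\}}{|O(z^*)|}. \tag{13}
$$

We now count the possible functions $O$. Fix $\pi_0$ and the tags outside $J$. For each $z$, the difference between the scores of $\pi_0\rho$ and $\pi_0\rho'$ is a fixed linear form in the entries of the $\Phi_l(B)$. It involves only entries with a row or column index in $J$, and there are at most $2knL$ of these. The signs of at most $(k!)^2|\mathcal Y|^k$ such forms determine $O$. By Lemma 8, the total number of possible functions is at most

$$
n!\,|\mathcal Y|^K\big(2(k!)^2|\mathcal Y|^k+1\big)^{2knL}=\exp(O_k(nLd^2)).
$$

The function $O$ depends only on $\pi_0$, $B$ and the tags outside $J$. So $(T,O)$ is independent of the addresses in $J$, and Lemma 7 applies with $\Xi=O$. Also, $\sigma$ is independent of $(O,y_J)$.

We may therefore replace $y_J$ in (13) by an independent uniform $y^\circ$, at a cost of $o(1)$. After this replacement, $\sigma$ is independent of $(O,z^*)$, and the expectation equals $1/k!$. Thus

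$$
\mathbb P(\hat\pi=\pi^*)\le1/k!+o(1)
$$

for every fixed $k$, uniformly over methods. This proves part 3. $\square$

### D. Proof of Proposition 2

We use the following theorem of Klivans and Meka (2017). Consider a law on $\{\pm1\}^n$ proportional to $\exp(\sum_{u<v}J_{uv}s_us_v+\sum_u\gamma_us_u)$, with a known bound $\max_u(\sum_v|J_{uv}|+|\gamma_u|)\le\omega$, where $\omega\ge1$. For $\epsilon,\zeta\in(0,1)$, there is an estimator that uses $e^{O(\omega)}\epsilon^{-4}\log(n/(\zeta\epsilon))$ samples and satisfies $\max_{u,v}|\hat J_{uv}-J_{uv}|\le\epsilon$ with probability at least $1-\zeta$.

The substitution $x_u=(1+s_u)/2$ turns the law of an instance of $\mathcal C(n,\theta)$ into such a law, with $J=\Theta/4$ and $\omega=2\theta n$. Every edge has $|J_{uv}|\ge\theta/8$. Take $\epsilon=\theta/20$ and $\zeta=1/n$, and let

$$
\Phi(B)_{uv}=\mathbf 1\{u\neq v,\ |\hat J_{uv}|>\theta/16\}.
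$$

Since $\theta\ge1/n$, it suffices to have $(ne^{\theta n})^C$ columns for $\Phi(B)=W$ to hold with probability at least $1-1/n$. On that event, $P^*$ is the only zero of $\|A-P\Phi(B)P^\top\|_F^2$, because $A$ has no non-identity automorphism. $\square$
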